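# Private Query Release with Exponentially Less Public Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much public data is needed to privately release a query class whose parameters are mostly discrete. Bassily, Cheu, Moran, Nikolov, Ullman and Wu showed that about $d/\alpha$ public samples suffice for error $\alpha$, where $d$ is the VC-dimension. Their bound charges for discrete and real parameters alike.

We first consider arbitrary real thresholds of a finite family of scores. Here $O(\log(2p)\log(p/\alpha)/\alpha)$ public samples suffice, where $p$ is the *dual* VC-dimension, however many scores there are. The algorithm is purely differentially private and uses polynomially many private samples. We extend this result to semialgebraic classes with several real parameters. Next, for halfspaces in $\mathbb R^r$ with bounded integer weights, we show that the public sample complexity is $\Theta(\log(r/\alpha)/\alpha)$, although the VC-dimension is at least $r$. The lower bound holds for approximate privacy and any number of private samples. It also shows that release can require unboundedly more public data than learning.

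## 1 Introduction

A query-release algorithm receives samples from an unknown distribution and publishes an estimate of the mean of every query in a class $\mathcal H$. Under differential privacy [DMNS06], this is possible for every finite class [BLR08]. It is impossible for thresholds on an infinite line [BNSV15, ALMM19].

Bassily et al. [BCM+20] overcame this obstacle by giving the algorithm some samples that need no protection. They called the resulting model *Public-data-Assisted Private (PAP)* query release. For a class with VC-dimension $d$ and dual VC-dimension $p$, their algorithm reaches error $\alpha$ with $O(d\log(1/\alpha)/\alpha)$ public samples and $\mathrm{poly}(d,p,1/\alpha)$ private samples.

Many classes are infinite because of a single parameter. Suppose an analyst selects a score $f$ from a large finite family, such as linear functions with integer weights or neural networks with quantized weights. The analyst then asks what fraction of the population has $f(x)\le t$, for a real number $t$. Releasing this class means publishing the distribution function of every score. The need for public data comes from $t$, while nearly all of the VC-dimension comes from $f$. This raises our question:

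> *Do the discrete parameters of a query class have to be paid for with public data?*

With $K$ scores, a union bound gives $O(\log(K/\alpha)/\alpha)$ public samples. This is no better than $d/\alpha$, since $d=O(\log 2K)$. Nor can a sharper analysis of the algorithm in [BCM+20] help. That algorithm gives equal answers to queries that agree on the public points, so it needs $\Omega(d/\alpha)$ of them when mass $\Theta(\alpha)$ is spread over a shattered set.

We show that the discrete parameters nevertheless cost very little. Their price is polylogarithmic in the dual VC-dimension, which in [BCM+20] affects only the private sample size.

### 1.1 Our results

In this summary the failure probability is constant.

1. **Upper bound for finite families of scores:** All thresholds of $K$ arbitrary scores can be released under pure $\varepsilon$-differential privacy from $O(\log(2p)\log(p/\alpha)/\alpha)$ public samples and $\tilde O(dp^2\log(2K)/\varepsilon\alpha^3)$ private samples (Theorem 3.1). The public bound depends on neither $K$ nor $d$.

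2. **Upper bound for several real parameters:** Suppose $\mathcal H$ is a finite union of semialgebraic classes in dimension $r$, each with $k$ real parameters and bounded description complexity. Then $k\cdot\mathrm{polylog}(rk/\alpha)/\alpha$ public samples suffice (Theorem 4.1).

3. **Tight bound for halfspaces with bounded integer weights:** An explicit algorithm releases these halfspaces in $\mathbb R^r$ from $O(\log(r/\alpha)/\alpha)$ public samples, whatever the bound on the weights (Theorem 5.1). This improves the dependence on $r$ in [BCM+20] exponentially.

4. **Lower bounds on public sample complexity:** Thresholds of $p$ coordinates require $\Omega(\log(p/\alpha)/\alpha)$ public samples, and $k$ real parameters can require $\Omega(k/\alpha)$ (Theorem 6.1). Thus item 3 is optimal, and item 1 is optimal in the worst case up to a factor $O(\log 2p)$. Halfspaces with *unbounded* integer weights require $\Omega(r/\alpha)$ public samples.

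These results concern sample complexity, and the algorithms are not computationally efficient. Items 1 and 2 use a compactness argument. We state them for countable domains, such as $\mathbb Q^r$, to avoid questions of measurability. We do not know whether the extra factor $\log 2p$ in item 1 is necessary.

### 1.2 Techniques

**Upper bounds for general scores:** It suffices to compute from the public sample a list of numbers that meets every heavy interval of every score. The list may be exponentially long, because the private cost is logarithmic in its length. Our sample is so small that it misses some heavy intervals entirely, so the list must contain guesses.

If no list works, then a missed interval can be moved elsewhere without changing the public sample. We place many overlapping samples on the leaves of a binary tree, each with its own missed interval. The overlap ensures that, for each leaf, the moves at all other leaves together barely disturb its interval. The moves can therefore be made independently. They carry a single point into any chosen subset of $5p$ fixed intervals, which the dual VC-dimension forbids.

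**Upper bound for halfspaces:** The positions of the heavy intervals satisfy many linear relations. We choose a basis of these positions greedily, narrowest interval first, and take a union bound over the basis alone. This locates every interval to within a bounded multiple of its width. A second greedy basis supplies the scale at which to search for it.

**Lower bounds:** We hide many independent instances of the interior point problem in one distribution. A small public sample leaves some instance untouched, and an accurate release would solve that instance privately.

### 1.3 Other related work

Building a finite cover from public data originates in semi-private learning [BNS13, ABM19]. Our reduction from a cover to a release is that of [BCM+20]. What is new is the construction of the cover. Hopkins et al. [HKLM24] observed that learning only needs to cover one fixed hypothesis, and that covering all hypotheses at once can take more samples. Later work on release treats shifted public data [LVS+21] and restricted families of distributions [BSR26]. Public data also helps in private distribution estimation [BKS22], where it is tied to compression and list learning [BBC+23].

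Our lists are a kind of weak net. The closest geometric result we know is due to Mustafa and Ray [MR07], who build a large weak net for convex sets from a small random sample. The constant in their sample size depends on the dimension, and this dependence is the quantity we reduce.

Several steps adapt familiar ideas. Claim 3.3 is the degeneracy argument used to orient one-inclusion graphs [HLW94], and our traps resemble the pseudo-cubes arising from [DS14]. The use of scales in Section 5 is related to Goemans' lemma on geometrically decreasing integer combinations [Rad98]. Lemma 6.2 is a distributional form of the lower bound of [BNSV15], proved by the Ramsey method of [ALMM19]. Hiding hard instances in sets of small mass follows [ABM19].

## 2 Preliminaries

Throughout, $\mathbf D$ is a distribution on a domain $\mathcal X$ and $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ is a query class. We take $\alpha,\beta\in(0,1/2]$. In the upper bounds, $\varepsilon\in(0,1]$.

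### 2.1 Tools from learning theory

We write $d$ for the VC-dimension of $\mathcal H$. Its dual VC-dimension $p$ is the largest number of queries on which the points of $\mathcal X$ realize all sign patterns. We assume $d,p\ge1$.

By Sauer's lemma, $\mathcal H$ has at most $(N+1)^d$ patterns on $N$ points. Dually, $M$ queries divide $\mathcal X$ into at most $(M+1)^p$ cells, and into at most $(eM/p)^p$ cells when $M\ge p$. A *representative domain* for these queries contains one point from each cell.

For a finite family $\mathcal F$ of *scores* $f:\mathcal X\to\mathbb R$, let
$$\mathcal H_{\mathcal F}=\{h_{f,t}: f\in\mathcal F,\ t\in[-\infty,\infty]\},\qquad h_{f,t}(x)=+1\iff f(x)\le t.$$

**Definition 2.1 (Piercing).** A set $C\subseteq[-\infty,\infty]$ is *$\gamma$-piercing* for $(\mathcal F,\mathbf D)$ if it meets every closed bounded interval $A$ such that $\Pr_{x\sim\mathbf D}[f(x)\in A]\ge\gamma$ for some $f\in\mathcal F$.

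Suppose $C$ is finite and $\gamma$-piercing, and let $c$ be the largest element of $C\cup\{-\infty\}$ with $c\le t$. The real numbers in $(c,t]$ form an increasing union of closed bounded intervals that avoid $C$. Hence
$$\Pr_{x\sim \mathbf D}[h_{f,t}(x)\ne h_{f,c}(x)]\le\gamma\quad\text{for all }f\in\mathcal F.\tag{1}$$

### 2.2 Tools from differential privacy

An algorithm $M$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[M(\vec x)\in E]\le e^\varepsilon\Pr[M(\vec x\,')\in E]+\delta$ for all events $E$ and all data sets $\vec x,\vec x\,'$ that differ in one entry. Privacy is *pure* if $\delta=0$.

**Lemma 2.2 ([BLR08], with uniform convergence).** Consider a class of VC-dimension at most $d$ on a domain of size $N$. There is an $(\varepsilon,0)$-differentially private algorithm that, with probability at least $1-\beta$, estimates all query means to within $\alpha$ from $O\big((d\log(2N)\log(1/\alpha)+\log(1/\beta))/\varepsilon\alpha^3\big)$ i.i.d. samples.

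### 2.3 The model: PAP query release

**Definition 2.3 ([BCM+20]).** An *$(\alpha,\beta,\varepsilon,\delta)$ PAP query-release algorithm* maps private data $\vec x\in\mathcal X^n$ and public data $\vec w\in\mathcal X^m$ to a function $G:\mathcal H\to[-1,1]$, subject to two conditions.

1. For every $\mathbf D$, if all inputs are drawn independently from $\mathbf D$, then $\sup_h|G(h)-\mathbb E_{\mathbf D}h|\le\alpha$ with probability at least $1-\beta$.
2. For every fixed $\vec w$, the algorithm is $(\varepsilon,\delta)$-differentially private in $\vec x$.

**Lemma 2.4 (From covers to release, following [BCM+20]).** Suppose each $\vec w\in\mathcal X^m$ determines a set $\tilde{\mathcal H}\subseteq\mathcal H$ of at most $M$ queries and a projection $h\mapsto\tilde h$ from $\mathcal H$ to $\tilde{\mathcal H}$. Suppose that for every $\mathbf D$, with probability at least $1-\beta/2$, every $h$ disagrees with $\tilde h$ on mass at most $\alpha/4$. Then $\mathcal H$ has an $(\alpha,\beta,\varepsilon,0)$ PAP query-release algorithm with $m$ public samples and
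$$n=O\left(\frac{dp\log(2M)\log(1/\alpha)+\log(1/\beta)}{\varepsilon\alpha^3}\right).$$

*Proof.* Replace each private point by its representative for $\tilde{\mathcal H}$. Apply Lemma 2.2 with parameters $\alpha/2,\beta/2$ on this domain, which has at most $(M+1)^p$ points. Answer $h$ with the estimate for $\tilde h$.

For fixed $\vec w$, the replacement preserves adjacency of data sets, so the algorithm is private. Projection changes each mean by at most $\alpha/2$, so it is accurate. ∎

## 3 A PAP Query-Release Algorithm for Finite Families of Scores

The algorithm uses the public data only to compute a list of thresholds.

> **Algorithm 1: Releasing all thresholds of a finite family $\mathcal F$**
>
> **Input:** Private data $\vec x$, public data $\vec w$, and parameters $\alpha,\beta,\varepsilon$.
>
> 1. Compute the list $C(\vec w)$ of Lemma 3.2, with parameters $\alpha/4$ and $\beta/2$.
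> 2. Let $\tilde{\mathcal H}=\{h_{f,c}:f\in\mathcal F,\ c\in C(\vec w)\cup\{-\infty\}\}$.
> 3. Privately compute answers $\tilde G$ for $\tilde{\mathcal H}$ on its representative domain, as in Lemma 2.4.
> 4. Output $G(h_{f,t})=\tilde G(h_{f,c})$, where $c$ is the largest element of $C(\vec w)\cup\{-\infty\}$ with $c\le t$.

**Theorem 3.1 (Upper bound for scores).** Let $\mathcal F$ consist of $K$ scores on a countable domain, and let $d$ and $p$ be the VC-dimension and dual VC-dimension of $\mathcal H_{\mathcal F}$. Algorithm 1 is an $(\alpha,\beta,\varepsilon,0)$ PAP query-release algorithm for $\mathcal H_{\mathcal F}$ with
$$m=O\left(\frac{\log(2p)\,\log(p/\alpha\beta)}{\alpha}\right),\qquad n=\tilde O\left(\frac{dp^2\log(2K)}{\varepsilon\alpha^3}\right).$$
Here $\tilde O$ hides factors polylogarithmic in $p/\alpha\beta$.

**Remark.** Suppose one program evaluates all the scores, taking $x\in\mathbb Q^r$ and the parameters of a score as input and using $T$ arithmetic operations and comparisons. Then $p=O(rT)$, by the bound of [GJ95] with inputs and parameters exchanged. In particular, for ReLU networks with a fixed architecture and weights from a finite set, $m$ is polylogarithmic in the size of the network.

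The theorem rests on the following lemma.

**Lemma 3.2 (Piercing from a small sample).** For $\gamma,\beta\in(0,1/2]$, there are $m=O(\log(2p)\log(p/\gamma\beta)/\gamma)$ and finite sets $C(\vec w)\subseteq[-\infty,\infty]$, one for each $\vec w\in\mathcal X^m$, such that:

1. $\log|C(\vec w)|=O\big(p\log K+p\log(2p)\log m\big)$.
2. For every $\mathbf D$, with probability at least $1-\beta$ over $\vec w\sim\mathbf D^m$, the set $C(\vec w)$ is $\gamma$-piercing for $(\mathcal F,\mathbf D)$.

*Proof of Theorem 3.1.* Combine Lemma 3.2, inequality (1) and Lemma 2.4, using $|\tilde{\mathcal H}|\le K(|C(\vec w)|+1)$. ∎

The rest of this section proves Lemma 3.2.

### 3.1 A tree of public samples

Fix a complete binary tree of depth $R$ and a block size $b$, and set $m=Rb$. A *table* $B$ assigns a block in $\mathcal X^b$ to every non-root node. It also contains a *witness*, which in this section is one further point of $\mathcal X$.

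The *view* $B[\ell]\in\mathcal X^m$ of a leaf $\ell$ is the concatenation of the blocks on the path from the root to $\ell$. The *side nodes* of $\ell$ are the siblings of the non-root nodes on that path. Their subtrees partition the other leaves. We number them $v_1,\dots,v_R$ from left to right, and call their blocks the *side blocks* of $\ell$.

Let $\mathcal B$ be a set of tables and $\Lambda$ a nonempty set of leaves. Suppose each $\ell\in\Lambda$ comes with a symmetric, irreflexive relation on $\mathcal B$, called *$\ell$-conflict*. Two tables form an *$\ell$-move* if they have the same view at $\ell$ and are in $\ell$-conflict. A *trap* is a nonempty finite subset of $\mathcal B$ in which every table has, for every $\ell\in\Lambda$, an $\ell$-move to another table of the subset.

**Claim 3.3.** If $\mathcal B$ has no trap, then every finite subset of $\mathcal B$ can be labeled by elements of $\Lambda$ so that no two tables labeled $\ell$ form an $\ell$-move.

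*Proof.* The subset is not a trap, so if it is nonempty, some table has no $\ell$-move within it for some $\ell$. Give this table the label $\ell$, remove it, and repeat. ∎

To rule out traps we use a walk. Fix a table $B^0$ in a trap and a set $S\subseteq\Lambda$. Starting from $B^0$, visit all leaves from left to right. At each $\ell\in S$, make an $\ell$-move within the trap. At the other leaves, do nothing. Call the final table $B^S$. A move preserves the view of its leaf, so
$$\text{the block at a node }v\text{ stays fixed while the leaves below }v\text{ are visited.}\tag{2}$$

### 3.2 Constructing the list

Set
$$q=5p,\qquad R=\lceil\log_2(10p)\rceil,\qquad L=\ln\frac2{\gamma\beta},\qquad b=4\left\lceil\frac{8(2R+4L+3)}{\gamma}\right\rceil.$$
Then $m=Rb$ has the size stated in Lemma 3.2.

A *plan* $\kappa$ specifies a set $\Lambda$ of $q$ leaves. For each $\ell\in\Lambda$, it also specifies a score $f_\ell\in\mathcal F$ and an ordered quadruple of positions in each side block of $\ell$. There are at most $(2^RKb^{4R})^q$ plans.

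Given a table $B$, let $s_1,\dots,s_4$ be the $f_\ell$-scores of the four specified points at $v_i$. Put $I_i^\ell(B)=[s_1,s_2]$ and $J_i^\ell(B)=[s_3,s_4]$. A table with witness $x$ *fits* $\kappa$ if, for every $\ell\in\Lambda$,
$$f_\ell(x)\in I^\ell_R(B)\subseteq\dots\subseteq I^\ell_1(B)\subseteq J^\ell_1(B)\subseteq\dots\subseteq J^\ell_R(B).\tag{3}$$

These intervals are defined by blocks outside the view of $\ell$. The next claim says that some leaf can nevertheless name a point of its outermost interval.

**Claim 3.4.** For every plan $\kappa$, there are functions $c_{\kappa,\ell}:\mathcal X^m\to[-\infty,\infty]$, for $\ell\in\Lambda$, such that every table $B$ fitting $\kappa$ satisfies $c_{\kappa,\ell}(B[\ell])\in J^\ell_R(B)$ for some $\ell\in\Lambda$.

*Proof.* Let $\mathcal B$ be the set of tables that fit $\kappa$. Declare $B$ and $B'$ to be in $\ell$-conflict if $J_R^\ell(B)\cap J_R^\ell(B')=\emptyset$.

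We first show that there is no trap. Suppose there is one, and let $x^S$ be the witness of $B^S$. We claim that for every $\ell\in\Lambda$,
$$f_\ell(x^S)\in I_1^\ell(B^0)\iff\ell\notin S.\tag{4}$$

Fix $S$ and $\ell$, and suppose that exactly $v_1,\dots,v_a$ lie to the left of $\ell$. By (2), the intervals $I_i^\ell$ and $J_i^\ell$ are constant during the visit to the subtree of $v_i$. Denote their values during that visit by $\hat I_i$ and $\hat J_i$. Visit $i+1$ begins at the table where visit $i$ ends, unless a move at $\ell$ separates them. Whenever the two visits share a table, (3) gives $\hat I_{i+1}\subseteq\hat I_i$ and $\hat J_i\subseteq\hat J_{i+1}$.

If $\ell\notin S$, it follows that
$$f_\ell(x^S)\in\hat I_R\subseteq\dots\subseteq\hat I_1=I_1^\ell(B^0).$$
If $\ell\in S$, let the move at $\ell$ take $B^-$ to $B^+$. Then
$$I_1^\ell(B^0)\subseteq\hat J_1\subseteq\dots\subseteq\hat J_a\subseteq J_R^\ell(B^-),$$
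$$f_\ell(x^S)\in\hat I_R\subseteq\dots\subseteq\hat I_{a+1}\subseteq J_R^\ell(B^+).$$
When $a=0$ we have $B^-=B^0$, and the first line holds without its middle terms. When $a=R$ we have $B^+=B^S$, and the same applies to the second line. The two intervals on the right are disjoint, which proves (4).

On the finite set of witnesses, membership of the $f_\ell$-score in $I_1^\ell(B^0)$ is determined by two threshold queries. By (4), these $2q$ queries separate all $2^q$ witnesses. Sauer's lemma gives $32^p=2^q\le(2eq/p)^p=(10e)^p$, which is false. Hence there is no trap.

Now take a finite subset of $\mathcal B$ and label it as in Claim 3.3. The tables with label $\ell$ and a given view $\vec w$ at $\ell$ have pairwise intersecting intervals $J_R^\ell$. Finitely many pairwise intersecting intervals have a common point. Choose such a point as $c_{\kappa,\ell}(\vec w)$, and choose unused values arbitrarily. These functions serve every table in the finite subset.

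Finally, each table imposes a closed condition on the compact space $[-\infty,\infty]^{\Lambda\times\mathcal X^m}$. Any finitely many of these conditions can be met together, so all of them can. ∎

Define $C(\vec w)$ to be the set of all values $c_{\kappa,\ell}(\vec w)$, over all plans and their leaves. It does not depend on $\mathbf D$. Its size is at most $q(2^RKb^{4R})^q$, which proves part 1 of Lemma 3.2.

### 3.3 The list is piercing

*Proof of Lemma 3.2, part 2.* Call $\vec w$ *bad* if $C(\vec w)$ is not $\gamma$-piercing, and suppose this has probability greater than $\beta$. For each bad $\vec w$, fix a score $f_{\vec w}$ and a closed bounded interval $A_{\vec w}$ that avoids $C(\vec w)$ and has mass at least $\gamma$. Here mass refers to the distribution of $f_{\vec w}$ under $\mathbf D$. We will construct a table that contradicts Claim 3.4.

Let $E$ be the set of pairs $(x,\vec w)$ such that $\vec w$ is bad, $f_{\vec w}(x)\in A_{\vec w}$, and both
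$$A_{\vec w}\cap(-\infty,f_{\vec w}(x)]\quad\text{and}\quad A_{\vec w}\cap[f_{\vec w}(x),\infty)$$
have mass at least $\gamma/4$. Each of the last two conditions excludes mass at most $\gamma/4$ from $A_{\vec w}$. Thus $\mathbf D^{1+m}(E)\ge\beta\gamma/2=e^{-L}$. Let $P$ be $\mathbf D^{1+m}$ conditioned on $E$, so that $\mathrm{KL}(P\,\|\,\mathbf D^{1+m})\le L$.

*A random table.* Draw the witness $x$ from its marginal under $P$, and then fill the tree from the top. At a node of depth $i$, draw the block from the conditional law under $P$ of the $i$-th block of $\vec w$, given $x$ and the blocks of the node's ancestors. Use fresh randomness at each node. For every leaf $\ell$, the pair $(x,B[\ell])$ has law $P$ and therefore lies in $E$.

Fix $\ell$. Let $P_\ell$ be the joint law of $x$, $B[\ell]$ and the side blocks of $\ell$, and let $Q=\mathbf D^{1+2m}$. Each side block is drawn from the same conditional law as its sibling. In the chain rule for relative entropy, each block term of $\mathrm{KL}(P\,\|\,\mathbf D^{1+m})$ therefore appears twice, and the witness term appears once. Hence
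$$\mathrm{KL}(P_\ell\,\|\,Q)\le2L.\tag{5}$$

*Finding the nested intervals.* Let $F_\ell$ be the event that $(x,B[\ell])\in E$, but no choice of positions satisfies (3) at $\ell$ with $f_\ell=f_{B[\ell]}$ and $J_R^\ell\subseteq A_{B[\ell]}$. We bound its probability under $Q$.

Fix $(x,B[\ell])\in E$, write $f$ and $A$ for its score and interval, and split each side block into four quarters. To obtain the upper endpoints in (3), we need one point from each of $2R$ prescribed quarters. Their scores must lie in $A\cap[f(x),\infty)$ and be nondecreasing in a prescribed order.

Represent each score as $\varphi(\xi)$, where $\varphi$ is the quantile function of $f$ and $\xi$ is uniform on $(0,1)$. The preimage of $A\cap[f(x),\infty)$ under $\varphi$ is an interval of length at least $\gamma/4$. Start at its left end. Step right to the next $\xi$ from the first quarter, then to the next $\xi$ from the second quarter, and so on. If there is no such $\xi$, step to $1$. We obtain the required endpoints whenever the total length of the steps is less than $\gamma/4$.

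Given the earlier steps, a step has length at least $z$ with probability at most $e^{-bz/4}$. Its length $Z$ therefore satisfies $\mathbb E\,e^{bZ/8}\le2$. By Markov's inequality, the total length reaches $\gamma/4$ with probability at most $4^Re^{-\gamma b/32}$. The lower endpoints are found in the same way from the remaining quarters. Thus
$$Q(F_\ell)\le2\cdot4^Re^{-\gamma b/32}\le e^{-4L-2}.$$
By (5) and the data-processing inequality,
$$P_\ell(F_\ell)\le\frac{\mathrm{KL}(P_\ell\,\|\,Q)+\ln2}{\ln(1/Q(F_\ell))}\le\frac{2L+\ln2}{4L+2}<\frac12.$$

*The contradiction.* The expected number of leaves at which $F_\ell$ does not occur exceeds $2^R/2\ge q$. Some table $B$ therefore has $q$ such leaves. These leaves, with their scores and positions, form a plan $\kappa$ that $B$ fits. At each of them, $J_R^\ell(B)\subseteq A_{B[\ell]}$ avoids $C(B[\ell])$, and in particular avoids $c_{\kappa,\ell}(B[\ell])$. This contradicts Claim 3.4. ∎

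## 4 A PAP Query-Release Algorithm for Several Real Parameters

We now let each discrete choice come with $k$ real parameters. Let $\mathcal X\subseteq\mathbb R^r$ be countable, and let $\mathcal H=\mathcal H_1\cup\dots\cup\mathcal H_K$, where $\mathcal H_u=\{h_{u,\theta}:\theta\in\mathbb R^k\}$. Assume that $h_{u,\theta}(x)$ is determined by the signs of at most $\Delta$ polynomials in $(x,\theta)$, each of degree at most $\Delta$, where $\Delta\ge2$. The polynomials may depend arbitrarily on $u$. By [GJ95], each $\mathcal H_u$ has VC-dimension at most some $d_0=O(k\log\Delta)$, and we take $d_0\ge1$.

**Theorem 4.1 (Upper bound for semialgebraic classes).** Let $\lambda=\ln\big(rk\log_2(\Delta)/\alpha\beta\big)$. The class $\mathcal H$ has an $(\alpha,\beta,\varepsilon,0)$ PAP query-release algorithm with
$$m=O\left(\frac{k\log\Delta\cdot\lambda^3}{\alpha}\right),\qquad n=\frac{\mathrm{poly}\big(r,k,\log\Delta,\log 2K,1/\alpha,\log(1/\beta)\big)}{\varepsilon}.$$

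The *trace* of $\mathcal H_u$ on a tuple of points is the set of sign vectors it realizes there. A count of traces replaces the dual VC-dimension in the proof. We use two facts from real algebraic geometry.

- **Quantifier elimination [Ren92].** Consider an existential formula with $k$ quantified variables, $s$ free variables, and $N$ polynomials of degree at most $D\ge2$. Its truth is determined by the signs of $(ND)^{O(ks)}$ polynomials of degree $(ND)^{O(k)}$ in the free variables.
- **Sign patterns [War68, GJ95].** Any $N$ polynomials of degree at most $D$ in $s$ variables have at most $(8eND)^s$ sign patterns.

**Lemma 4.2.** There is $\tau(t)=O(t^3r^2k\log\Delta)$ with the following property. For any $u_1,\dots,u_q$, the sequence of traces of $\mathcal H_{u_1},\dots,\mathcal H_{u_q}$ on a tuple in $\mathcal X^t$ takes at most $(2q)^{\tau(t)}$ values.

*Proof.* The statement that a given sign vector belongs to the trace of $\mathcal H_u$ is an existential formula with $k$ quantified variables, $tr$ free variables and $t\Delta$ polynomials. Eliminate the quantifiers from all $q2^t$ such formulas and count sign patterns. The logarithm of the count is $O\big(tr(\log q+t+ktr\log(t\Delta))\big)$. ∎

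*Proof of Theorem 4.1.* Set $\gamma=\alpha/4$. For a depth $R$, put $\eta=\gamma/8R$ and $b=\lceil C_1d_0\ln(d_0/\eta)/\eta\rceil$. Here $C_1$ is a constant large enough that
$$e^{-\gamma b/8}\le\tfrac14,\qquad(2b+1)^{2d_0}\,2^{-\eta b}\le\tfrac1{4R}.\tag{6}$$
Let $q$ be the least positive integer with $2^q>(2q)^{\tau(2b)}$. Then $q\le(Rrk\log_2(\Delta)/\gamma)^{O(1)}$. We can therefore take $R=\lceil C_0\lambda\rceil$, with $C_0$ a large constant, so that $2^R\ge4q/\beta$. The sample size $m=Rb$ is as stated.

*Plans.* We use the tables of Section 3.1, now with a witness $\vec y\in\mathcal X^b$. Call a trace on $2b$ points *rigid* if any two of its vectors that agree in the first $b$ positions differ in at most $\eta b$ of the last $b$.

A plan specifies a set $\Lambda$ of $q$ leaves. For each $\ell\in\Lambda$, it specifies an index $u_\ell$ and, for each side node, a rigid trace of $\mathcal H_{u_\ell}$. A table fits the plan if these are the traces on the respective side blocks followed by the witness. By Lemma 4.2, there are at most $(2^RK2^{R\tau(2b)})^q$ plans.

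Fix a plan, and define the pseudometrics
$$\rho_\ell(\vec y,\vec y\,')=\max_{h\in\mathcal H_{u_\ell}}\tfrac1b\big|\{j:h(y_j)\ne h(y'_j)\}\big|.$$
Two fitting tables are in $\ell$-conflict if their witnesses are at $\rho_\ell$-distance greater than $\gamma/4$.

*There is no trap.* Suppose two fitting tables share a side block of $\ell$. The two sign vectors produced by any $h\in\mathcal H_{u_\ell}$ lie in the same rigid trace and agree on that block. So the witnesses are at $\rho_\ell$-distance at most $\eta$.

In a trap, (2) and the triangle inequality would then give
$$\rho_\ell(\vec y^{\,0},\vec y^{\,S})\le R\eta=\gamma/8\ \text{ for }\ell\notin S,\qquad \rho_\ell(\vec y^{\,0},\vec y^{\,S})>\gamma/4-R\eta=\gamma/8\ \text{ for }\ell\in S.$$
The traces of the $q$ classes on $(\vec y^{\,0},\vec y^{\,S})$ would determine $S$. This contradicts Lemma 4.2 and the choice of $q$.

*The cover.* Identify each point with its vector of query values, and let $\bar{\mathcal X}$ be the closure of $\mathcal X$ in the compact space $\{\pm1\}^{\mathcal H}$. Queries and the $\rho_\ell$ extend to $\bar{\mathcal X}$. VC-dimensions do not increase, because shattering involves only finitely many queries.

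Label any finite set of fitting tables as in Claim 3.3. For each label $\ell$ and each view at $\ell$, select the witness of one table with that label and view. It is within $\gamma/4$ of the witnesses of all such tables. The condition $\rho_\ell(\cdot,\vec y)\le\gamma/4$ is closed. By compactness, there are maps $\vec z_{\kappa,\ell}:\mathcal X^m\to\bar{\mathcal X}^b$ such that every table $B$ fitting $\kappa$, with witness $\vec y$, satisfies
$$\rho_\ell\big(\vec z_{\kappa,\ell}(B[\ell]),\vec y\big)\le\gamma/4\quad\text{for some }\ell\in\Lambda.\tag{7}$$

Let $Z(\vec w)$ contain all entries of all the tuples $\vec z_{\kappa,\ell}(\vec w)$. For each $u$ and each pattern of $\mathcal H_u$ on $Z(\vec w)$, keep one query of $\mathcal H_u$ with that pattern. Project each query to the corresponding kept query in the first $\mathcal H_u$ that contains it. At most $K(|Z(\vec w)|+1)^{d_0}$ queries are kept.

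*Accuracy.* Call $\vec w$ bad if some $h,h'$ in the same $\mathcal H_u$ agree on $Z(\vec w)$ and disagree on mass greater than $\gamma$. Fix such $u,h,h'$ for each bad $\vec w$, and suppose that bad samples have probability greater than $\beta/2$.

Fill a table with independent draws from $\mathbf D$, and condition on a bad view at $\ell$. By a Chernoff bound and (6), with probability at least $3/4$ the queries $h,h'$ disagree on more than $\gamma b/2$ witness points.

Each side block, followed by the witness, has a non-rigid $\mathcal H_u$-trace with probability at most $(2b+1)^{2d_0}2^{-\eta b}$. To see this, swap the $j$-th points of the block and the witness independently with probability $1/2$, and take a union bound over pairs of patterns. By (6), all $R$ traces are rigid with probability at least $3/4$.

Thus each leaf has a bad view and both of these properties with probability greater than $\beta/4$. Some table has $q$ such leaves, and it fits the plan they define. Take $\ell$ from (7). Its queries $h,h'$ agree on $\vec z_{\kappa,\ell}(B[\ell])$, so they disagree on at most $\gamma b/2$ witness points. This is a contradiction.

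Lemma 2.4 now applies. The logarithm of the size of the cover is polynomial in the stated parameters. So are $d$ and $p$, since $2^d\le K(d+1)^{d_0}$ and $2^p\le(8ep\Delta^2)^r$. ∎

## 5 An Optimal Bound for Halfspaces with Bounded Integer Weights

For an integer $W\ge1$, let $\mathcal L_{r,W}$ be the class of all thresholds of the scores $x\mapsto\langle u,x\rangle$ on $\mathbb R^r$, where $u\in\{-W,\dots,W\}^r$. It shatters the standard basis, and both its VC-dimension and its dual VC-dimension are at most $r+1$.

A rational vector has *height* at most $\Gamma$ if it is an integer vector with entries in $[-\Gamma,\Gamma]$ divided by an integer in $[1,\Gamma]$. Our list now consists of all linear combinations of the public coordinates whose coefficient vector has bounded height. This construction is measurable, so the domain need not be countable.

**Theorem 5.1 (Upper bound for halfspaces).** The class $\mathcal L_{r,W}$ has an $(\alpha,\beta,\varepsilon,0)$ PAP query-release algorithm with
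$$m=O\left(\frac{\log(r/\alpha\beta)}{\alpha}\right),\qquad n=\frac{\mathrm{poly}\big(r,\log 2W,1/\alpha,\log(1/\beta)\big)}{\varepsilon}.$$

We use the following claim twice.

**Claim 5.2.** Let $\phi_1,\dots,\phi_M\in\mathbb Q^t$ have height at most $\Gamma$. Call an index *basic* if its vector is outside the span of the earlier vectors. At most $t$ indices are basic. Each $\phi_s$ is a combination of the $\phi_j$ with $j\le s$ basic, with a coefficient vector of height at most $(t\Gamma)^{t+1}$.

*Proof.* The basic vectors up to index $s$ form a basis for the span of $\phi_1,\dots,\phi_s$. Clear the denominator of each vector and apply Cramer's rule. The determinants have absolute value at most $t!\,\Gamma^t$, and restoring the denominators costs a further factor $\Gamma$. ∎

*Proof of Theorem 5.1.* Set $\gamma=\alpha/4$. A *slab* is a set $\{x:\langle u,x\rangle\in A\}$, where $A$ is an interval. By uniform convergence, there is $N=O(r/\gamma^2)$, with $N\ge2$, such that every $\mathbf D$ is within $\gamma/4$ on all slabs of the empirical distribution of some $N$ points. Put
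$$t=rN,\qquad m=2\left\lceil\frac2\gamma\ln\frac{6t}\beta\right\rceil,\qquad\Gamma_1=(tW)^{t+1},\qquad\Gamma_2=(2tW\Gamma_1)^{2t+1}.$$
Let $C(\vec w)$ contain the values of all linear forms of height at most $\Gamma_2^2$ in the $mr$ coordinates of $\vec w$. Then $\log|C(\vec w)|=O(mrt^2\log(tW))$. By (1) and Lemma 2.4, it suffices to prove that $C(\vec w)$ is $\gamma$-piercing with probability at least $1-\beta/2$.

Fix $\mathbf D$ and approximating points $y_1,\dots,y_N$, which are used only in the analysis. Regard them as one vector $y\in\mathbb R^t$. Given an interval of mass at least $\gamma$ in direction $u$, shrink it to the smallest closed interval containing the same values $\langle u,y_i\rangle$. Each discarded end has mass at most $\gamma/4$.

It therefore suffices to meet finitely many intervals $A_s=[a_s,a_s+\rho_s]$. Each has a direction $u_s$, endpoints of the form $\langle u_s,y_i\rangle$, and a slab of mass at least $\gamma/2$. Its endpoints are linear forms in $y$ with integer coefficients bounded by $W$. Half of the public sample misses any one such slab with probability at most $\beta/6t$.

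*Locating the intervals.* Order the intervals by nondecreasing width $\rho_s$, and apply Claim 5.2 to the forms defining the $a_s$. This gives $a_s=\sum_j\lambda_{s,j}a_j$, where the sum is over basic indices with $\rho_j\le\rho_s$, and the coefficient vector has height at most $\Gamma_1$.

Except with probability $\beta/6$, the first half of the public sample hits all the basic slabs. For each basic $j$, we then have a number $z_j=\langle u_j,w\rangle\in A_j$, where $w$ is a public point. Set $e_s=\sum_j\lambda_{s,j}z_j$. Then
$$|e_s-a_s|\le t\Gamma_1\rho_s.\tag{8}$$
The number $e_s$ is given by a form of height at most $tW\Gamma_1$ in the public coordinates, so it belongs to $C(\vec w)$. This handles every $s$ with $e_s\in A_s$, including every $s$ with $\rho_s=0$.

*Finding the scale.* For each remaining $s$, let $g_s>0$ be the distance from $e_s$ to $A_s$. For one choice of sign, $A_s=e_s\pm[g_s,g_s+\rho_s]$. The number $g_s$ is given by a linear form of height at most $W\Gamma_1$ in $(y,z)$, which has at most $2t$ coordinates.

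Order these indices by nondecreasing $g_s+\rho_s$, and apply Claim 5.2 to their forms. There are at most $2t$ basic indices, and they are determined by $\mathbf D$ and the first half of the sample. Except with probability $\beta/3$, the second half hits all their slabs.

Fix a remaining $s$. The number $g_s$ is a combination of at most $2t$ basic numbers $g_j$, with coefficients bounded by $\Gamma_2$. Hence some basic $j$ satisfies both $g_j\ge g_s/(2t\Gamma_2)$ and $g_j+\rho_j\le g_s+\rho_s$. A public point $w$ in its slab gives a number $\sigma=|\langle u_j,w\rangle-e_j|$ with
$$\frac{g_s}{2t\Gamma_2}\le\sigma\le g_s+\rho_s\le(t\Gamma_1+1)\rho_s,$$
where the last inequality uses (8).

Let $H=t\Gamma_1+1$. The multiples of $\sigma/H$ are at most $\rho_s$ apart. The first multiple $i\sigma/H$ that reaches $g_s$ therefore lies in $[g_s,g_s+\rho_s]$, and it has $i\le2t\Gamma_2H$. Thus $e_s\pm i\sigma/H\in A_s$.

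It remains to check the height. The form giving $\sigma$ has height at most $2tW\Gamma_1$, and the height of a sum of two forms is at most twice the product of their heights. The height of $e_s\pm i\sigma/H$ is therefore at most $16t^4W^2\Gamma_1^3\Gamma_2\le\Gamma_2^2$. So this number belongs to $C(\vec w)$. ∎

## 6 Lower Bounds on Public Sample Complexity

We consider two classes, writing $\mathbb N=\{0,1,2,\dots\}$.

- $\mathcal S_p$ consists of all thresholds of the $p$ coordinates on $\mathbb N^p$. Its dual VC-dimension is $p$, and its queries are restrictions of queries in $\mathcal L_{p,1}$.
- $\mathcal T_k$ consists of the queries on $[k]\times\mathbb N$ given by $h_\theta(j,z)=+1\iff z\le\theta_j$, for $\theta\in\mathbb Z^k$. The map $(j,z)\mapsto z\mathbf e_j+\mathbf e_{k+j}$, where the $\mathbf e_j$ are the standard basis vectors, realizes them as halfspaces in $\mathbb R^{2k}$ with unbounded integer weights.

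**Theorem 6.1 (Lower bounds).** Let $\alpha\le1/100$ and $\varepsilon>0$. Consider an $(\alpha,1/5,\varepsilon,1/4n)$ PAP query-release algorithm with any number $n\ge1$ of private samples.

1. For $\mathcal S_p$, it needs $m=\Omega(\log(p/\alpha)/\alpha)$ public samples.
2. For $\mathcal T_k$, it needs $m=\Omega(k/\alpha)$ public samples.

**Remark.** Agnostic PAP *learning* of any $\mathcal H_{\mathcal F}$ needs only $O(1/\alpha)$ public samples at constant confidence. Thresholds placed at the public scores approximate one fixed near-optimal hypothesis with good probability, and the exponential mechanism can then select among them, as in [HKLM24]. Part 1 therefore separates release from learning. In particular, it cannot be obtained through the reduction to learning used in [BCM+20].

The proof uses the hardness of finding an interior point, in the following form.

**Lemma 6.2.** For all $n$ and $\varepsilon$, there are $T$ and a distribution $\pi$ on nonempty sets $Z\subseteq[T]$ with the following property. Given $n$ independent uniform samples from $Z\sim\pi$, any $(\varepsilon,1/4n)$-differentially private algorithm $M:[T]^n\to[T]$ outputs a point of $[\min Z,\max Z]$ with probability at most $1/2$.

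*Proof.* The private algorithms form a polytope. By the minimax theorem, it suffices to rule out an $M$ that succeeds with probability at least $1/2$ for every $Z$. We may assume that $M$ is symmetric in its inputs.

Fix a small $\eta>0$. Color each $(n+1)$-subset $U$ of $[T]$ by the numbers $\Pr[M(U\setminus\{t\})\le t]$, for $t\in U$ in increasing order, rounded to multiples of $\eta$. If $T$ is large in terms of $n$ and $\eta$, Ramsey's theorem gives a homogeneous set $Y$ of size $10n^2+2$. Thus there are $c_0,\dots,c_n$ such that
$$|\Pr[M(S)\le t]-c_i|\le\eta$$
whenever $S\subseteq Y$ has size $n$ and $t\in Y\setminus S$ exceeds exactly $i$ elements of $S$.

Let $Z$ be $Y$ without its two extreme elements. The samples from $Z$ are distinct with probability at least $0.9$, so the success of $M$ implies $c_n-c_0\ge0.4-2\eta$. Hence $c_i-c_{i-1}\ge(0.4-2\eta)/n$ for some $i$.

Choose $t<z<t'<z'$ in $Y$, together with $i-1$ elements of $Y$ below $t$ and $n-i$ above $z'$. Adding $z$ or $z'$ to these $n-1$ elements gives neighboring data sets. The output lies in $(t,t']$ with probability at least $(0.4-2\eta)/n-2\eta$ on the first, and at most $2\eta$ on the second. For $\eta$ small in terms of $n$ and $\varepsilon$, this violates privacy. ∎

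*Proof of Theorem 6.1.* Take $T$ and $\pi$ from Lemma 6.2.

*Part 1.* Let $N=\lfloor1/3\alpha\rfloor$. Draw independent sets $Z_{j,g}\sim\pi$ for $j\in[p]$ and $g\in[N]$. A sample from $\mathbf D$ first picks a uniform group $g$, and then makes each coordinate *active* independently with probability $1/2$. Its $j$-th coordinate is $g(T+1)+z_j$, where $z_j$ is uniform in $Z_{j,g}$ if $j$ is active and is $0$ otherwise.

Call $(j,g)$ *untouched* if no public sample in group $g$ has coordinate $j$ active. In each of the following cases, an untouched pair exists with probability at least $1/2$.

- Suppose $m\le(N\log_2p)/20$. By Markov's inequality, group $1$ receives at most $\frac12\log_2p$ public samples with probability at least $0.9$. Given their number, the pairs $(j,1)$ are then untouched independently, each with probability at least $p^{-1/2}$. One of them is untouched with probability at least $1-1/e$.
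- Suppose $m\le(N\ln N)/4$. Each group receives no public sample with probability at least $N^{-1/2}$, and these events are negatively correlated. By Chebyshev's inequality, some group is empty with probability at least $1-N^{-1/2}$.

Condition on the groups and active coordinates of the public samples, and fix an untouched pair $(j,g)$. For $t\in[T]$, the true answer to the threshold $g(T+1)+t$ in coordinate $j$ is $c+F(t)/N$. Here $c$ is known, and $F$ is the distribution function of a uniform element of $Z_{j,g}$.

Output the least $t\in[T]$ whose released answer exceeds $c+1/2N$, or any $t$ if there is none. Since $\alpha<1/2N$, an accurate release puts this output in $[\min Z_{j,g},\max Z_{j,g}]$.

This procedure can be simulated from $n$ samples of $Z_{j,g}$. The simulator draws the other sets and the public data itself, and uses its $i$-th sample only to build the $i$-th private record. It is therefore private. By Lemma 6.2, the release is inaccurate with conditional probability at least $1/2$.

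In either case above, the overall failure probability is at least $1/4>1/5$. Hence $m>\max\{(N\log_2p)/20,\ (N\ln N)/4\}$, as required.

*Part 2.* Draw independent sets $Z_1,\dots,Z_k\sim\pi$. Let $\mathbf D$ put mass $1-100\alpha$ on $(1,0)$, and mass $100\alpha/k$ uniformly on each $\{j\}\times Z_j$. Suppose $m\le k/(200\alpha)$. Then each $\{j\}\times Z_j$ receives no public sample with probability at least $1/2$.

Given the release, choose sets $Z'_1,\dots,Z'_k\subseteq[T]$ whose corresponding distribution matches all released answers to within $\alpha$. Choose arbitrary nonempty sets if none do. Let $z_j$ be a median element of $Z_j'$, and call $j$ a *miss* if $z_j\notin[\min Z_j,\max Z_j]$. The simulation from part 1 shows that each $j$ is a miss with probability at least $1/4$.

If the release is accurate, the two distributions differ by at most $2\alpha$ on every query. For each $j$ with $z_j<\min Z_j$, set $\theta_j=z_j$, and set all other $\theta_j$ to $0$. Each such $j$ contributes at least $100\alpha/k$ to the difference on $h_\theta$, always with the same sign. So there are at most $k/50$ such indices. Taking $\theta_j=\max Z_j$ gives the same bound for the indices with $z_j>\max Z_j$.

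The expected number of misses is therefore at most $k/25+k/5<k/4$, a contradiction. ∎

## References

- **[ABM19]** N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.
- **[ALMM19]** N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- **[BBC+23]** S. Ben-David, A. Bie, C. Canonne, G. Kamath, V. Singhal. Private distribution learning with public data: The view from sample compression. NeurIPS 2023.
- **[BCM+20]** R. Bassily, A. Cheu, S. Moran, A. Nikolov, J. Ullman, Z. S. Wu. Private query release assisted by public data. ICML 2020. arXiv:2004.10941.
- **[BKS22]** A. Bie, G. Kamath, V. Singhal. Private estimation with public data. NeurIPS 2022.
- **[BLR08]** A. Blum, K. Ligett, A. Roth. A learning theory approach to non-interactive database privacy. STOC 2008.
- **[BNS13]** A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. RANDOM 2013.
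- **[BNSV15]** M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
- **[BSR26]** M. Blanchard, A. Shetty, A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.
- **[DMNS06]** C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- **[DS14]** A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT 2014.
- **[GJ95]** P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- **[HKLM24]** M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. TheoretiCS, 2024.
- **[HLW94]** D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. Information and Computation, 1994.
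- **[LVS+21]** T. Liu, G. Vietri, T. Steinke, J. Ullman, Z. S. Wu. Leveraging public data for practical private query release. ICML 2021.
- **[MR07]** N. Mustafa, S. Ray. Weak ε-nets have basis of size O(1/ε log(1/ε)) in any dimension. SoCG 2007.
- **[Rad98]** T. Radzik. Fractional combinatorial optimization. Handbook of Combinatorial Optimization, 1998.
- **[Ren92]** J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. Journal of Symbolic Computation, 1992.
- **[War68]** H. Warren. Lower bounds for approximation by nonlinear manifolds. Transactions of the AMS, 1968.
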